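# Convergence rate of opinion dynamics with complex interaction types on sparse irregular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed at which opinions settle in a network of trust and mistrust is governed by the spectral radius of a signed, row-normalized influence matrix. Yao and Li gave a formula for this rate when five interaction types are mixed at random on a dense Erdős–Rényi graph. We determine the rate on deterministic networks of at least polylogarithmic degree, with no regularity or expansion assumption and with individual self-confidence levels. First, when trust and mistrust cancel on average, we prove an explicit variational formula for the rate, with an error that is a negative power of the minimum degree. Second, when they do not cancel, we show that a deterministic symmetric matrix gives the rate. Third, we deduce that the leading term of the Yao–Li formula holds on every nearly regular network of such degree. Finally, two examples show that it fails on irregular networks, where a vanishing fraction of the population can change the rate.

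## I. Introduction

In the Altafini model [2], individuals repeatedly average the opinions of their neighbors, reversing the opinions of those they mistrust. If the influence matrix $W$ has spectral radius $\rho(W)<1$, opinions decay at the rate $r=-\log\rho(W)$.

Yao and Li [1] studied this rate for random mixtures of the types $(+/+)$, $(-/-)$, $(+/-)$, $(+/0)$ and $(-/0)$. Their main result, [1, Theorem 2], concerns a population in which every pair interacts with the same probability and everyone has the same self-confidence. Its derivation replaces the random row sums by their means and reads the extreme eigenvalues from the elliptic law and a rank-one perturbation. These steps need justification, since the eigenvalues of a non-normal matrix can be very unstable.

Rigorous results are available for matrices without row normalization. O'Rourke and Renfrew [3] found the spectral radius and outliers of dense elliptic matrices. Han [4] confined the spectrum to the ellipse on regular graphs of polylogarithmic degree. Han and Song [5] proved the elliptic law for symmetric doubly stochastic variance profiles, under density assumptions.

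For other profiles, most results require independent entries. Alt, Erdős and Krüger [6] found the spectral radius when all variances are comparable to $1/n$. Han [7] proved sparse upper bounds in terms of the row sums of powers of the profile, and lower bounds in the doubly stochastic case. The bulk of the spectrum is described in [5]. For correlated pairs, the closest work is by Erdős, Krüger and Renfrew [8]. They confine the spectrum by a vector Dyson equation, assuming variances $O(1/n)$, uniform primitivity and a regular covariance profile. Baron [9] studied degree heterogeneity by methods of statistical physics.

To our knowledge, matching upper and lower bounds were not known for correlated pairs on a sparse irregular graph, even without normalization. This leaves two questions. (a) What is the rate on a given network? (b) When does it agree with the formula of [1]? Our contributions are as follows.

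- For mixtures of mean zero, Theorem 1 proves $|r+\log R|\le q^{-c}$. Here $q$ is the minimum degree and $R$ is the variational quantity (2). The graph may be any graph with degrees in $[q,q^{1+c}]$, where $q$ is at least polylogarithmic in $n$. The random normalization and the zero weights of unilateral interactions are treated exactly.
- For mixtures of nonzero mean, the simpler Theorem 2 gives the rate with no upper bound on the degrees.
- Corollary 1 recovers the leading term of [1, Theorem 2] and extends it to sparse nearly regular networks. Section V shows that irregular networks behave differently.

Our hypotheses on the interaction strengths are stronger than the finite variance stated in [1]. They include the Gaussian strengths used in its simulations.

Several ingredients come from earlier work. The Dyson equation and its stability condition appear in [8], and (2) is a constrained analogue of Lehner's norm formula [10]. Equations for squared resolvent entries were used for Hermitian band matrices in [11]. We also use fractional moments as in [12] and the Chebyshev diameter argument of [13]. The main new step is the lower bound on $\rho(W)$, which needs no estimate of a least singular value.

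Section II gives the model and standard tools. Section III sets up the problem, and Section IV proves the results. Section V contains examples, and Section VI concludes.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm or spectral norm |
| $\Vert\cdot\Vert_\infty$ | maximum norm or maximum absolute row sum |
| $D_x$ | diagonal matrix with diagonal $x$ |
| $xy$, $1/x$, $\lvert x\rvert$, $x\le y$ | entrywise operations and order on vectors |
| $C$ | an absolute constant, which may vary from line to line |

## II. Preliminaries

### A. Complex mixture interactions on a graph

Let $\Gamma$ be a simple graph on $[n]$ with adjacency matrix $A$, degrees $k_i$ and minimum degree $q$. Each edge independently receives one of the five types, with probabilities $P_{+/+},P_{-/-},P_{+/-},P_{+/0},P_{-/0}$. Asymmetric types are oriented by a fair coin. This gives signs $\varepsilon_{ij},\varepsilon_{ji}\in\{-1,0,1\}$.

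Put $S_{ij}=\varepsilon_{ij}|Z_{ij}|$ on edges and $S_{ij}=0$ elsewhere. The $Z_{ij}$ are independent copies of a variable $Z$ with $\mathbb EZ^2=\sigma^2>0$, independent of the signs. We write $i\to j$ if $S_{ij}\ne0$. As in [1], let

$$\hat P=1-\tfrac12(P_{+/0}+P_{-/0}),\qquad \bar P=P_{+/+}-P_{-/-}+\tfrac12(P_{+/0}-P_{-/0}),$$

and $P^*=P_{+/+}+P_{-/-}-P_{+/-}$. On every edge,

$$\mu:=\mathbb ES_{ij}=\bar P\,\mathbb E|Z|,\qquad \nu:=\mathbb E|S_{ij}|=\hat P\,\mathbb E|Z|,$$

$$v^2:=\mathbb ES_{ij}^2=\hat P\sigma^2,\qquad \tau:=\frac{\mathbb ES_{ij}S_{ji}}{v^2}=\frac{P^*(\mathbb E|Z|)^2}{\hat P\sigma^2}\in[-1,1].$$

### B. Model formulation

Individual $i$ has self-confidence $d_i>0$. At each step the opinion vector is multiplied by the matrix

$$W_{ij}=\frac{d_i1_{i=j}+S_{ij}}{d_i+\sum_l|S_{il}|}.\tag{1}$$

The denominator has mean $h_i=d_i+\nu k_i$. The model of [1] is the case where $\Gamma$ is an Erdős–Rényi graph with edge probability $P$ and all $d_i$ are equal.

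### C. Some basic lemmas

**Lemma 1.** Let $(\alpha_l,\beta_l)$ be independent pairs of centered complex variables bounded by $1$. For $p\ge2$ and deterministic $f$ and $B$,

$$\Big\|\sum_l f_l\alpha_l\Big\|_{L^p}\le Cp\|f\|,\qquad \Big\|\sum_{l,l'}B_{ll'}(\alpha_l\beta_{l'}-\mathbb E\alpha_l\beta_{l'})\Big\|_{L^p}\le Cp^2\|B\|_{\rm HS}.$$

*Proof.* For martingale differences $M_l$, Burkholder's inequality gives $\|\sum M_l\|_{L^p}\le Cp(\sum\|M_l\|_{L^p}^2)^{1/2}$. Apply it once to the linear sum and to the terms $l=l'$. Apply it twice to each of the sums over $l<l'$ and $l>l'$. ∎

**Lemma 2** (Matrix Bernstein inequality [14]). Let $X$ be an $n\times n$ matrix with zero diagonal and independent centered pairs $(X_{ij},X_{ji})$, $i<j$. Suppose that $|X_{ij}|\le b$ and that the variances in each row and each column sum to at most $\varsigma^2$. With probability at least $1-n^{-5}$,

$$\|X\|\le C(\varsigma\sqrt{\log n}+b\log n).$$

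**Lemma 3** (Kahan [15]). Let $B$ be Hermitian and $B'$ arbitrary, both of order $n\ge2$. Their eigenvalues can be paired so that paired eigenvalues differ by at most $C\|B-B'\|\log n$.

## III. Problem setup

Define $V_{ij}=v^2A_{ij}/(h_ih_j)$ and

$$\boxed{\,R=\inf\Big\{\max_i\Big(\frac1{x_i}+\frac{d_i}{h_i}+|\tau|\,(Vx)_i\Big):\ x\in(0,\infty)^n,\ \|D_xVD_x\|\le1\Big\}.}\tag{2}$$

This is a convex program in the variables $\log x_i$. Rescaling $x$ shows the following stability property: if the numbers $V_{ij}$, $d_i/h_i$ and $|\tau|$ change by factors $1+O(\kappa)$, then so does $R$.

Below, $c>0$ is a small absolute constant.

**Assumption 1.** The five proportions and the law of $Z$ do not depend on $n$. Moreover, $\mathbb Ee^{a_0|Z|}<\infty$ for some $a_0>0$, and $q\ge(\log n)^{2/c}$.

**Assumption 2.** We have $\bar P=0$, and $Z$ has a bounded density. For every $i$,

$$k_i\le q^{1+c},\qquad 1/n\le d_i\le q^{1/2+c}.$$

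If $\tau<0$, we also require $d_i\le q^{1/4}$.

**Conventions.** Set

$$\theta=q^c\ge\log^2n,\qquad \delta=\theta^{-100},\qquad \eta=q^{-1/8},\qquad m=\lfloor q^{1/20}\rfloor.$$

We write $X\lesssim Y$, or $X=O_\theta(Y)$, if $|X|\le\theta^CY$. Finitely many exponents $C$ occur, and none depends on $c$. We choose $c$ so that every such factor $\theta^C$ is at most $q^{1/100}$. We take $n$ large in terms of the proportions and the law of $Z$.

"With overwhelming probability" (w.o.p.) means with failure probability $O(n^{-K})$ for every fixed $K$. An estimate holds w.o.p. on an event if, w.o.p., that event implies it. Lemma 1 with $p=\theta$ gives bounds that hold w.o.p.

In the proofs we condition each $Z_{ij}$ on $|Z_{ij}|\le\theta$. The two models can be coupled to agree w.o.p. The parameters $\mu,\nu,v,\tau$, and hence $R$, change by factors $1+O(e^{-a_0\theta/2})$, which are negligible below. A bounded density remains uniformly bounded.

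**Normalization.** From here through the proof of Theorem 1, both assumptions are in force. Let $t=|\tau|$. Let $\omega=1$ if $\tau\ge0$, and $\omega=\mathrm i$ otherwise. Put

$$s=\frac V{R^2},\qquad \gamma_i=\frac{d_i}{Rh_i},\qquad Y_{ij}=\frac{\omega S_{ij}}{R\sqrt{h_ih_j}},\qquad \Lambda_i=\frac{d_i+\sum_j|S_{ij}|}{h_i}.$$

Then $\mathbb EY_{ij}=0$, $\mathbb E|Y_{ij}|^2=s_{ij}$ and $\mathbb EY_{ij}Y_{ji}=ts_{ij}$. Formula (2) becomes

$$\inf\big\{\|1/x+\gamma+tsx\|_\infty:\ x>0,\ \|D_xsD_x\|\le1\big\}=1.\tag{3}$$

Every admissible $x$ in (2) has $\min_ix_i\le\|V\|^{-1/2}$, so $R\ge\|V\|^{1/2}\gtrsim q^{-1/2}$. Taking $x_i\equiv\|V\|^{-1/2}$ gives $R\lesssim q^{-1/2}$. Consequently

$$A_{ij}/q\lesssim s_{ij}\lesssim A_{ij}/q,\qquad |Y_{ij}|\lesssim\sqrt{s_{ij}},\qquad |(\omega-1)\gamma_i|\lesssim q^{-1/4}.\tag{4}$$

Also $\gamma_i\le1$, and Lemma 1 gives $\|\Lambda-1\|_\infty\lesssim q^{-1/2}$ w.o.p.

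Define

$$H(z)=D_\Lambda-z(\omega D_\gamma+Y),\qquad G(z)=H(z)^{-1},\qquad \Phi_{ab}(z)=|G_{ab}(z)|^2.$$

The matrix $H(z)$ is invertible exactly when $I-z\omega W/R$ is. Our task is therefore to show that the first singularity of $G$ lies near the unit circle.

**Lemma 4.** The equation

$$1/g=1-z\gamma-tz^2sg\tag{5}$$

has a solution $g(z)$ on $|z|<1$ with $g(0)=1$ and nonnegative Taylor coefficients. With $F(z)=|z|^2D_{|g|}sD_{|g|}$, it satisfies

$$\frac12\le|g_i|\le\frac1{1-|z|},\qquad \|F(z)\|\le|z|^2,\qquad \|(I-tz^2D_g^2s)^{-1}\|_\infty\le\frac4{(1-|z|)^2}.$$

*Proof.* Iterate $g\mapsto1+z\gamma g+tz^2g\,(sg)$, starting from $0$. The Taylor coefficients are nonnegative and increase with each iteration. For $0<\varrho<1$, (3) gives an admissible $x$ with $1/x+\gamma+tsx\le1/\varrho$. By induction, all iterates at $z=\varrho$ are at most $x/\varrho$. Thus the limit exists, solves (5), and satisfies $|g(z)|\le x/\varrho$ for $|z|\le\varrho$. Hence $\|F(z)\|\le|z|^2/\varrho^2$, and we let $\varrho\uparrow1$.

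Write $1/g=1-z\phi$ with $\phi=\gamma+tzsg$. On $(0,1)$ the function $\phi$ is nondecreasing and $\varrho\phi(\varrho)<1$. So $|\phi(z)|\le\phi(|z|)\le1$, which gives the bounds on $g$.

Now set $x(\varrho)=\varrho g(\varrho)$ and $w=x'(\varrho)$. Then

$$1/x+\gamma+tsx=1/\varrho,\qquad -w/x^2+tsw=-1/\varrho^2.\tag{6}$$

Thus $w=g^2+Bw\ge\mathbf 1+Bw$, where $B=t\varrho^2D_{g(\varrho)}^2s$. It follows that $\sum_{p\ge0}B^p\mathbf 1\le w$. Cauchy's estimate gives $w\le4(1-\varrho)^{-2}$. For $|z|=\varrho$, this series dominates the Neumann series of the last inverse entrywise. ∎

## IV. Main results

We first estimate $G$ inside the unit disk, which gives the upper bound on $\rho(W)$. We then prove two lemmas on directed paths, which lead to the lower bound.

### A. Resolvent estimates

Let $\mathcal E(z)$ be the event that $G(z)$ exists and $|G_{ab}-g_a1_{a=b}|\le\eta$ for all $a,b$. For $J\subset[n]$, write

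$$H_{J^cJ^c}=H^J+D_\Delta,\qquad \Delta_l=\sum_{j\in J}\frac{|S_{lj}|}{h_l}\lesssim\sum_{j\in J}s_{jl}\quad(l\notin J).\tag{7}$$

The matrix $H^J$ is independent of all edges meeting $J$. Call $z$ *generic* if every $H^J(z)$ is almost surely invertible. Each $\det H^J$ is a polynomial that does not vanish at $0$, so all but countably many $z$ are generic.

**Lemma 5.** Let $z$ be generic with $|z|\le1-\delta$. Let $u,f\ge0$ be deterministic vectors, and put $y=\Phi u$ and $T=sy$. W.o.p. on $\mathcal E(z)$,

$$\big|\langle f,\ y-|g|^2(u+|z|^2T)\rangle\big|\lesssim\big(\|f\|_\infty+m^{-1/2}\|f\|\big)\,\|(u+T)1_{f>0}\|.\tag{8}$$

The same holds with $\Phi^{\mathsf T}$ in place of $\Phi$.

*Proof.* Fix $J$ with $|J|\le m$. Let $B=D_{\sqrt u}$ and $Q=GB$. A single subscript on a matrix denotes a row, so $y_a=\|Q_a\|^2$. Let $Q^0$ have rows $(H^J)^{-1}B_{J^c}$ on $J^c$ and zero rows on $J$. Put

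$$T_j^0=\sum_ls_{jl}\|Q_l^0\|^2,\qquad M=\|(u+T^0)1_J\|,\qquad \xi_j=B_j+z\sum_{l\notin J}Y_{jl}Q^0_l\quad(j\in J).$$

Set $\xi=0$ off $J$ and $\Delta=0$ on $J$. Computing $HQ^0$ gives the exact identity

$$Q=Q^0+G(\xi-D_\Delta Q^0).\tag{9}$$

The variables $Y_{jl}$ with $j\in J$, $l\notin J$ are independent of each other and of $Q^0$. For $j\in J$, the row $B_j$ is orthogonal to every $Q^0_l$. Hence $\|\xi_j\|^2-u_j$ is a positive semidefinite quadratic form in the variables $Y_{jl}/\sqrt{s_{jl}}$, with trace $|z|^2T_j^0$. Its Hilbert–Schmidt norm is at most this trace. Lemma 1 gives, w.o.p., $\|\xi_j\|^2\lesssim M$ and

$$\Big|\sum_{j\in J}f_j|g_j|^2\big(\|\xi_j\|^2-u_j-|z|^2T^0_j\big)\Big|\lesssim M\max_Jf.\tag{10}$$

By (4), (7) and Cauchy–Schwarz,

$$\sum_l\Delta_l\|Q_l^0\|\lesssim m\sqrt M,\qquad \max_l\Delta_l\|Q_l^0\|\lesssim mq^{-1/2}\sqrt M.$$

On $\mathcal E(z)$, identity (9) therefore gives $\|Q_a-Q_a^0-g_a\xi_a\|\lesssim m\eta\sqrt M$ for every $a$. In particular,

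$$\sum_as_{ja}\|Q_a-Q^0_a\|^2\lesssim(m/q+m^2\eta^2)M.$$

It follows that for $j\in J$,

$$\big|y_j-|g_j|^2\|\xi_j\|^2\big|+|T_j-T_j^0|\lesssim m\eta M.$$

Since $m^2\eta\le q^{-1/40}$, we obtain $M\le2\|(u+T)1_J\|$, and (10) becomes

$$\Big|\sum_{j\in J}f_j\big(y_j-|g_j|^2(u_j+|z|^2T_j)\big)\Big|\lesssim\|(u+T)1_J\|\max_Jf.$$

Sort the support of $f$ by decreasing value and cut it into consecutive blocks of size $m$, the last possibly smaller. Comparing each block with the preceding one gives $\sum_J\max_Jf^2\le\|f\|_\infty^2+\|f\|^2/m$. Summation and Cauchy–Schwarz prove (8).

The same argument applies to $H^{\mathsf T}$, with the same $\Delta$. ∎

**Lemma 6.** (i) W.o.p., $\mathcal E(z)$ holds for all $|z|\le1-\delta$.

(ii) Let $u\ge0$ be a deterministic unit vector with $\|u\|_\infty\lesssim q^{-1/2}$. W.o.p., for all $|z|\le1-\delta$, we have $\|\Phi u\|+\|\Phi^{\mathsf T}u\|\lesssim1$ and

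$$\langle u,\Phi u\rangle=\big\langle|g|u,\ (I-F)^{-1}|g|u\big\rangle+O_\theta(m^{-1/2}).\tag{11}$$

*Proof.* Fix a generic $z$ with $|z|\le1-\delta$. In Steps 1 and 2 we work w.o.p. on $\mathcal E(z)$. By Lemma 4,

$$\mathcal L:=I-|z|^2sD_{|g|}^2=D_{|g|}^{-1}(I-F)D_{|g|}\quad\text{satisfies}\quad\|\mathcal L^{-1}\|\lesssim1.$$

*Step 1: off-diagonal entries.* Fix a vertex $o$ and take $u=e_o$. Apply (8) with $f$ equal to row $i$ of $s$, with coordinate $o$ set to zero. The omitted term is $O_\theta(s_{io})$. Thus

$$|(\mathcal LT)_i|\lesssim s_{io}+(mq)^{-1/2}\Big(\sum_jA_{ij}T_j^2\Big)^{1/2}.$$

Squaring and summing over $i$ gives $\|T\|\lesssim q^{-1/2}+m^{-1/2}\|T\|$, so $\|T\|\lesssim q^{-1/2}$. Now (8) with $f=e_j$ gives

$$|G_{jo}|\lesssim\sqrt{T_j}\lesssim q^{-1/4}\qquad(j\ne o).\tag{12}$$

*Step 2: diagonal entries.* Take $J=\{j\}$, $G^0=(H^J)^{-1}$ and $G^1=(H^J+D_\Delta)^{-1}$. The Schur complement formulas give

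$$1/G_{jj}=\Lambda_j-z\omega\gamma_j-z^2Y_{j\cdot}G^1Y_{\cdot j},\qquad G^1_{ab}=G_{ab}-G_{aj}G_{jb}/G_{jj}.$$

By (7) and (12), $\|G^1D_\Delta\|_\infty\lesssim q^{-1/4}$. So $G^0=(I-G^1D_\Delta)^{-1}G^1$ differs from $G$ by $O_\theta(q^{-1/4})$ in each entry.

The matrix $G^0$ is independent of the edges at $j$. By Lemma 1, all entries of $Y_{j\cdot}G^0$ and $G^0Y_{\cdot j}$ are $O_\theta(q^{-1/4})$, and

$$Y_{j\cdot}G^0Y_{\cdot j}=t\sum_ls_{jl}G_{ll}+O_\theta(q^{-1/4}).$$

Furthermore, $G^1=G^0-G^0(D_\Delta-D_\Delta G^1D_\Delta)G^0$. The absolute values of the entries of the middle factor sum to $O_\theta(1)$. Replacing $G^0$ by $G^1$ in the last display thus costs $O_\theta(q^{-1/2})$.

By (4), the vector $\hat g=(G_{jj})_j$ therefore solves (5) up to $O_\theta(q^{-1/4})$. Subtracting (5) gives

$$\|(I-tz^2D_g^2s)(\hat g-g)\|_\infty\lesssim q^{-1/4}+\eta^2.$$

Lemma 4 yields $\|\hat g-g\|_\infty\lesssim q^{-1/4}$.

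*Step 3: continuity.* We have shown that, w.o.p., $\mathcal E(z)$ implies the same bound with $\eta/2$ in place of $\eta$. Take a union bound over an $n^{-5}$-net of $O(n^{10})$ generic points of the disk, including $0$. The event $\mathcal E(0)$ holds w.o.p., because $G(0)=D_\Lambda^{-1}$.

On $\mathcal E(z)$ we have $\|G\|\le n$ and $\|H'\|\le n$. Within distance $Cn^{-5}$ of $z$, the inverse therefore exists, and $G$ and $g$ change by $O(n^{-2})$. So $\mathcal E$ propagates along the net and to the whole disk. This proves (i).

*Step 4: proof of (ii).* Applying (8) with the rows of $s$ gives

$$\|T-sD_{|g|}^2(u+|z|^2T)\|\lesssim m^{-1/2}(1+\|T\|).$$

Hence $\|T\|\lesssim1$ and $\|u+|z|^2T-\mathcal L^{-1}u\|\lesssim m^{-1/2}$. Taking $f=u$ in (8) proves (11). Taking $f=e_j$ gives $y_j\lesssim u_j+T_j$, so $\|\Phi u\|\lesssim1$. The transposed estimate is identical. The net of Step 3 extends these bounds to all $z$. ∎

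### B. Directed paths

Put $\epsilon=1/(4\theta)$ and

$$\mathcal A=\{\rho(W)\le R/(1+3\epsilon)\}.$$

On $\mathcal A$, the matrix $G$ is holomorphic in $|z|<1+3\epsilon$.

**Lemma 7.** Outside an event of probability $n^{-3}$, the following holds on $\mathcal A$. Whenever there is a directed path of length $L\ge0$ from $b$ to $a$,

$$\log|G_{ab}(z)|\le\theta^2(L+1)\qquad(|z|\le1+\epsilon).$$

*Proof.* We work on the circle $|z|=1+2\epsilon$. Let $\mathcal M(f)$ denote the mean of $\log^+|f|$ on this circle. For $j\to l$, let $\partial_{jl}$ denote differentiation in $\zeta=|S_{jl}|$.

Only row $j$ of $H$ depends on $\zeta$. Therefore $\det H$ and $G_{jb}\det H$ are affine in $\zeta$. If an affine function $f$ is not identically zero, the bounded density gives

$$\mathbb E_\zeta|f'/f|^{1/2}\le\sup_{\zeta_0\in\mathbb C}\mathbb E|\zeta-\zeta_0|^{-1/2}=O(1).$$

Let $\Xi(z)$ be $1$ plus the sum of $|\partial_{jl}f/f|$ over all $j\to l$ and all these functions $f$. We omit those that vanish identically in $\zeta$. Then $\mathbb E\,\Xi^{1/2}=O(n^3)$. By Fubini's theorem and the inequalities of Markov and Jensen, $\mathcal M(\Xi)\le14\log n$ with probability at least $1-n^{-3}$. Almost surely, for almost every $z$,

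$$\sum_{l:\,j\to l}|\partial_{jl}\log\det H|\le\Xi,\qquad|\partial_{jl}G_{jb}|\le\Xi\,|G_{jb}|.\tag{13}$$

Row $j$ of $H$ is

$$H_j=\frac{d_j}{h_j}\Big(1-\frac{z\omega}R\Big)e_j^{\mathsf T}+\sum_{l:\,j\to l}|S_{jl}|\,\partial_{jl}H_j,\qquad \partial_{jl}H_j=h_j^{-1}e_j^{\mathsf T}-z\beta_{jl}e_l^{\mathsf T},$$

where $\beta_{jl}=\omega\varepsilon_{jl}/(R\sqrt{h_jh_l})$. We have $|\beta_{jl}|\ge n^{-2}$, $d_j/h_j\ge n^{-3}$ and $|1-z\omega/R|\ge1$. Multiplying the row by $Ge_j$ gives

$$1=\frac{d_j}{h_j}\Big(1-\frac{z\omega}R\Big)G_{jj}+\sum_{l:\,j\to l}|S_{jl}|\,\partial_{jl}\log\det H.$$

By (13), $|G_{jj}|\le n^4\Xi$, so $\mathcal M(G_{jj})\le C\log n$. On $\mathcal A$, Jensen's formula and $G_{jj}(0)=1/\Lambda_j\ge1/n$ also give $\mathcal M(1/G_{jj})\le C\log n$.

Next, $\partial_{jl}G_{jb}=-G_{jj}(h_j^{-1}G_{jb}-z\beta_{jl}G_{lb})$. Together with (13), this gives

$$|G_{lb}|\le n^2\big(1+\Xi/|G_{jj}|\big)|G_{jb}|\qquad(j\to l).$$

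So $\mathcal M(G_{lb})\le\mathcal M(G_{jb})+C\log n$. Iteration along the path yields $\mathcal M(G_{ab})\le C(L+1)\log n$. Finally, $\log^+|G_{ab}|$ is subharmonic, and the Poisson kernel is at most $C\theta$ for $|z|\le1+\epsilon$. The claim follows from $\log n\le\sqrt\theta$. ∎

The network may be disconnected or have a large diameter. The next lemma finds a part of it that nearly attains the top eigenvalue and has short directed paths.

**Lemma 8.** Let $F$ be a deterministic symmetric matrix with $0\le F_{ij}\lesssim A_{ij}/q$ and $3/4\le\|F\|\le1$. There are a deterministic unit vector $u\ge0$ and a number $\lambda\ge\|F\|-\delta\log_2n$ with the following properties.

(i) $Fu\ge\lambda u$ and $\|u\|_\infty\lesssim q^{-1/2}$.

(ii) With probability at least $1-n^{-5}$, there is a set $U'$ with $\|u1_{[n]\setminus U'}\|\lesssim q^{-1/2}$ such that every ordered pair in $U'$ is joined by a directed path of length at most $\theta\delta^{-1/2}$.

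*Proof.* Write $F_U$ for the principal submatrix on $U$. Choose a nonempty $U$ maximizing $\|F_U\|-\delta\log_2|U|$. Let $\lambda=\|F_U\|$, and let $u$ be a unit Perron vector of $F_U$, extended by zero. The bound on $\lambda$ and the inequality $Fu\ge\lambda u$ are immediate. The rows of $F$ have Euclidean norm $O_\theta(q^{-1/2})$, which proves (i).

By maximality, $u>0$ on $U$. An eigenvector orthogonal to $u$ for the second eigenvalue $\lambda_2$ of $F_U$ therefore takes both signs. Choose its sign so that its positive part $\chi$ has support $U_+$ with $|U_+|\le|U|/2$. On $U_+$ we have $F\chi\ge\lambda_2\chi$. Maximality gives

$$\lambda_2\le\|F_{U_+}\|\le\lambda-\delta.$$

Thus all other eigenvalues of $F_U$ lie in $\mathcal I=[-1,\lambda-\delta]$.

On $U$, define $\tilde F_{ij}=F_{ij}1_{i\to j}/\hat P$. Its mean is $F_U$. By Lemma 2, with probability at least $1-n^{-5}$,

$$\|\tilde F-F_U\|\le\beta:=\theta^Cq^{-1/2},\qquad\text{where }n^{-1}\le\beta\le\delta^2.$$

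The resolvent of $\tilde F$ then has norm at most $1/\beta$ at distance at least $2\beta$ from $\mathcal I\cup\{\lambda\}$. Its Riesz projection $\Pi$ for the circle of radius $\delta/2$ about $\lambda$ satisfies $\|\Pi-uu^{\mathsf T}\|\le C\beta/\delta$. Hence $\Pi=\phi\psi^{\mathsf T}$ has rank one, and we may take $\phi$ and $\psi$ within $C\beta/\delta$ of $u$. The enclosed eigenvalue $\tilde\lambda$ is real and at least $\lambda-\delta/2$.

Consider the Chebyshev polynomial of degree $L=\lfloor\theta\delta^{-1/2}\rfloor$ for $\mathcal I$. It is at least $\frac12e^{L\sqrt\delta/C}$ at $\tilde\lambda$. Within distance $2\beta$ of $\mathcal I$, its modulus is at most $e^{CL\sqrt\beta}$. Divide it by its value at $\tilde\lambda$ and call the result $p$. Integrating the resolvent around $\mathcal I$ gives $\|p(\tilde F)-\Pi\|\le n^{-3}$.

Let $U'=\{i\in U:|\phi_i|\ge1/n,\ |\psi_i|\ge1/n\}$. For $a,b\in U'$ we have $p(\tilde F)_{ba}\ne0$, which forces a directed path of length at most $L$ from $b$ to $a$. Also

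$$\|u1_{U\setminus U'}\|\le C\beta/\delta+2n^{-1/2}\lesssim q^{-1/2}.\qquad∎$$

### C. Mixture interactions with mean zero

**Theorem 1.** There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, for all large $n$ and with probability at least $1-n^{-2}$, the system (1) is stable and

$$|r+\log R|\le q^{-c}.$$

The threshold for $n$ depends only on the proportions and the law of $Z$.

*Proof.* Lemma 6(i) gives $\rho(W)\le R/(1-\delta)<1$ w.o.p. It remains to show that $\mathbb P(\mathcal A)\le2n^{-3}$. Suppose otherwise.

We use the three circles theorem in the following form. If $\Psi$ is subharmonic near $|z|\le1+\epsilon$ and $0<\kappa\le\epsilon$, then

$$\max_{|z|\le1+\kappa}\Psi\le\max_{|z|=1-\kappa}\Psi^++C\theta\kappa\max_{|z|=1+\epsilon}\Psi^+.\tag{14}$$

*Step 1: bounds on $g$.* There is an outcome in $\mathcal A$ for which the conclusions of Lemmas 6(i) and 7 hold. For this outcome, $|G_{jj}|\le2\theta^4$ on $|z|=1-\theta^{-4}$, and $\log|G_{jj}|\le\theta^2$ on $|z|=1+\epsilon$. By (14), $|G_{jj}|\le3\theta^4$ on $|z|\le1+\theta^{-4}$. Cauchy's estimate gives $|G_{jj}'|\le3\theta^8$ on the unit disk.

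Let $\varrho=1-2\delta$, and let $x(\cdot)$ and $w=x'(\varrho)$ be as in (6). The function $x$ is convex, and $|g_j-G_{jj}|\le\eta\le\delta$. Therefore

$$\|g(z)\|_\infty\le\theta^5\quad(|z|\le1-\delta),\qquad 0\le w\le\frac{x(1-\delta)-x(\varrho)}\delta\le\theta^9.\tag{15}$$

These are statements about deterministic quantities, so they do not depend on the chosen outcome.

*Step 2: $F(\varrho)$ has norm close to one.* Write $x=x(\varrho)\ge1/2$ and put $x^*=x+3\delta w$. By (6) and (15),

$$1/x^*+\gamma+tsx^*\le\frac1\varrho-\frac{3\delta}{\varrho^2}+C\theta^{18}\delta^2<1.$$

By (3), $x^*$ cannot be admissible, so $\|D_{x^*}sD_{x^*}\|>1$. Since $x^*\le(1+6\theta^9\delta)x$ and $F(\varrho)=D_xsD_x$, we get

$$\|F(\varrho)\|\ge1-12\theta^9\delta.$$

Lemma 8, applied to $F(\varrho)$, now gives a deterministic $u$ and a number $\lambda\ge1-\theta^{10}\delta$.

*Step 3: contradiction.* Choose an outcome in $\mathcal A$ for which the conclusions of Lemmas 6, 7 and 8 all hold, with this $u$. Such an outcome exists because their total failure probability is less than $2n^{-3}$. Define

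$$N(z)=\sum_{a,b\in U'}u_a|G_{ab}(z)|^2u_b.$$

This is a sum of squared moduli of holomorphic functions, so $\log N$ is subharmonic. For $|z|\le1-\delta$,

$$0\le\langle u,\Phi u\rangle-N\le\|u1_{[n]\setminus U'}\|\,\big(\|\Phi u\|+\|\Phi^{\mathsf T}u\|\big)\lesssim q^{-1/2}.$$

At $z=\varrho$, use (11), $g(\varrho)\ge1$ and $F(\varrho)u\ge\lambda u$. Since $F(\varrho)$ has nonnegative entries,

$$N(\varrho)\ge\frac1{1-\lambda}-1\ge\theta^{90}-1.\tag{16}$$

On $|z|=1-\delta^{3/4}$, equations (11) and (15) and Lemma 4 give

$$N(z)\le\theta^{10}\delta^{-3/4}+1\le2\theta^{85}.$$

On $|z|=1+\epsilon$, Lemmas 7 and 8 give

$$\log N(z)\le\log n+2\theta^2(\theta\delta^{-1/2}+1)\le\theta^4\delta^{-1/2}.$$

Apply (14) with $\kappa=\delta^{3/4}$. We obtain

$$N(\varrho)\le2\theta^{85}\exp(C\theta^5\delta^{1/4})\le3\theta^{85},$$

which contradicts (16). ∎

**Remark 1.** The density of $Z$ and the condition $d_i\ge1/n$ are used only in the lower bound on $\rho(W)$. The guarantee $r\ge-\log R-q^{-c}$ therefore also holds for discrete strengths such as $Z=\pm1$.

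### D. Mixture interactions with nonzero mean

**Theorem 2.** Suppose Assumption 1 holds, and let the $d_i>0$ be arbitrary. Put $\bar W=D_h^{-1/2}(D_d+\mu A)D_h^{-1/2}$. For all large $n$, with probability at least $1-n^{-2}$,

$$\rho(W)=\|\bar W\|+O\big((\log n)^{3/2}q^{-1/2}\big).$$

The implied constant depends only on the law of $Z$. In particular, if $0<|\bar P|<\hat P$ and $\max_id_i/k_i\to0$, then

$$r=\log(\hat P/|\bar P|)+o(1).$$

*Proof.* The matrix $W$ is similar to $D_\Lambda^{-1}(\bar W+X)$, where $X=D_h^{-1/2}(S-\mu A)D_h^{-1/2}$. The entries of $X$ are $O(\theta/q)$. Its variances sum to $O(1/q)$ in each row and column. Lemma 2 and the scalar Bernstein inequality give

$$\|X\|+\|\Lambda-1\|_\infty=O\big(\sqrt{\log n/q}\big)$$

with probability at least $1-n^{-3}$.

The symmetric matrix $\bar W$ is similar to a matrix with absolute row sums at most $1$, so $\|\bar W\|\le1$. Lemma 3 now proves the first claim. Since $\|D_k^{-1/2}AD_k^{-1/2}\|=1$, we have $\|\bar W\|=|\mu|/\nu+O(\max_id_i/k_i)$. This proves the second claim. ∎

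### E. Nearly regular networks and random mixtures

**Corollary 1.** Under Assumptions 1 and 2, suppose that all $d_i$ equal $d$ and that $k_i=(1+O(\kappa))k$ for all $i$, where $\kappa\to0$. With probability at least $1-n^{-2}$,

$$r=-\log\frac{d+(1+|\tau|)\,v\sqrt k}{d+\nu k}+O(\kappa+q^{-c}).\tag{17}$$

*Proof.* By the stability property of (2), we may replace each $h_i$ by $d+\nu k$. Then $V=\alpha A$ with $\alpha=v^2/(d+\nu k)^2$. The constant vector with entries $(\alpha\max_ik_i)^{-1/2}$ gives the upper bound on $R$.

For the lower bound, let $x$ be admissible. Put $\pi_i=k_i/\sum_jk_j$ and $\bar x=\prod_ix_i^{\pi_i}$. The arithmetic–geometric mean inequality gives

$$1\ge\frac1n\sum_{i,j}V_{ij}x_ix_j\ge\alpha q\bar x^2,\qquad \sum_i\pi_i\Big(\frac1{x_i}+|\tau|(Vx)_i\Big)\ge\frac1{\bar x}+|\tau|\alpha q\bar x.$$

The last expression is decreasing for $\bar x\le(\alpha q)^{-1/2}$. It is therefore at least $(1+|\tau|)\sqrt{\alpha q}$. Now apply Theorem 1. ∎

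**Remark 2.** Conditioning on the graph, Corollary 1 and Theorem 2 apply with high probability to Erdős–Rényi networks with $nP\ge2(\log n)^{2/c}$. Here $k=(n-1)P$ and $\kappa=\sqrt{\log n/(nP)}$. For fixed parameters and large $n$, the two cases of [1, Theorem 2] are $\bar P=0$ and $\bar P\ne0$. Their leading terms are those of (17) and Theorem 2. Thus the dense model is recovered, and $P$ may be as small as a power of $\log n$ divided by $n$.

**Corollary 2.** Under Assumptions 1 and 2, suppose that $\tau=0$, as in the random mixture of [1], and that $d_i\le q^{1/4}$. With probability at least $1-n^{-2}$,

$$r=\log\frac\nu v-\frac12\log\big\|D_k^{-1}AD_k^{-1}\big\|+O(q^{-c}).$$

*Proof.* As in Section III, $\|V\|^{1/2}\le R\le\|V\|^{1/2}+\max_id_i/h_i$. The last term is $O_\theta(q^{-1/4})$ relative to the first. Also $h_i=\nu k_i(1+O(q^{-3/4}))$. Now apply Theorem 1. ∎

## V. Illustrative examples

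In both examples Assumptions 1 and 2 hold and the self-confidence is fixed. Setting $d_i=0$ in (2) then changes $R$ only by a factor $1+o(1)$.

**Example 1** (Two groups). Let $\Gamma$ be bipartite, with degree $k_1$ on one side and $k_2$ on the other. Replacing $x$ by its geometric mean on each side preserves admissibility and does not increase the objective in (2).

Factor out $v/\nu$, and let $p=x_1x_2$ be the product of the two values of $x$. The constraint is $p\le\sqrt{k_1k_2}$. The two values of the objective have product $(1+tp/k_1)(1+tp/k_2)/p$. They can be made equal, and this product decreases on the allowed range. Hence

$$R^2=(1+o(1))\,\frac{v^2}{\nu^2}\left[\frac{1+\tau^2}{\sqrt{k_1k_2}}+|\tau|\Big(\frac1{k_1}+\frac1{k_2}\Big)\right].$$

For $\tau=0$ and $k_2=9k_1$, the mean degree is $9k_1/5$. Inserting this mean degree into (17) underestimates the true rate by $\frac12\log\frac53+o(1)$.

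**Example 2** (One unusual neighborhood). Let $\tau\ne0$, and fix an integer $\ell>(1+|\tau|)^2/|\tau|$. Suppose all degrees equal $\ell k$, except that the neighbors of one individual $o$ have degree $k$.

An admissible $x$ with objective value $R'$ has $x_j\ge1/R'$ for all $j$. The term $i=o$ in (2) therefore gives

$$R^2\ge|\tau|\sum_jV_{oj}=(1+o(1))\frac{|\tau|v^2}{\nu^2k}.$$

This exceeds the regular value $(1+|\tau|)^2v^2/(\nu^2\ell k)$ by a constant factor. When $k$ is polylogarithmic, polylogarithmically many individuals lower the rate of the whole population by an amount that does not vanish as $n\to\infty$.

## VI. Conclusion

We have determined the convergence rate of the Altafini model with mixed interaction types on sparse irregular networks. When trust and mistrust coexist, one of them dominates, and self-confidence is small compared with the degrees, the leading rate does not depend on the topology. When they cancel on average, the topology enters through the convex program (2).

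Several cases are not settled here. They include the lower bound on $\rho(W)$ for discrete strengths, large self-confidence when $\tau<0$, and degrees spread beyond $q^{1+c}$ in Theorem 1. We have also not treated proportions that vary with $n$ so that $\bar P$ is of order $q^{-1/2}$. The constant $c$ has not been optimized.

## References

[1] L. Yao and A. Li, Convergence rate of opinion dynamics with complex interaction types, arXiv:2409.09100.

[2] C. Altafini, Consensus problems on networks with antagonistic interactions, IEEE Trans. Automat. Control 58 (2013).

[3] S. O'Rourke and D. Renfrew, Low rank perturbations of large elliptic random matrices, Electron. J. Probab. 19 (2014).

[4] Y. Han, Outliers and bounded rank perturbation for non-Hermitian random band matrices, arXiv:2408.00567.

[5] Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.

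[6] J. Alt, L. Erdős and T. Krüger, Spectral radius of random matrices with independent entries, arXiv:1907.13631.

[7] Y. Han, Spectral radius concentration for inhomogeneous random matrices with independent entries, arXiv:2501.01079.

[8] L. Erdős, T. Krüger and D. Renfrew, Randomly coupled differential equations with elliptic correlations, arXiv:1908.05178.

[9] J. W. Baron, Eigenvalue spectra and stability of directed complex networks, Phys. Rev. E 106 (2022).

[10] F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999).

[11] L. Erdős, A. Knowles, H.-T. Yau and J. Yin, Delocalization and diffusion profile for random band matrices, Comm. Math. Phys. 323 (2013).

[12] M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, Comm. Math. Phys. 157 (1993).

[13] F. R. K. Chung, V. Faber and T. A. Manteuffel, An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian, SIAM J. Discrete Math. 7 (1994).

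[14] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[15] W. Kahan, Spectra of nearly Hermitian matrices, Proc. Amer. Math. Soc. 48 (1975). See also R. Bhatia, *Perturbation Bounds for Matrix Eigenvalues* (SIAM, 2007).
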